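\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sign}

\title{Hypersurface Approximation in Deep ReLU Networks\\ with Shuffled Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vallin, Larsson and Larson approximate the graph of a $C^2$-function of $d$ variables, to tolerance $\eps$, by the zero contour of a ReLU network of width $d+1$ whose layers are projections onto polyhedral cones. Their layers form $O(\eps^{-2})$ consecutive groups, and inside each group the order is irrelevant. We ask how much order is needed. For every $d\ge2$, the least number of groups turns out to be of order $\eps^{-2/3}$. If all layers are instead shuffled uniformly at random, approximation remains possible, but the least depth is $\exp(\Theta(\eps^{-2/3}\log(1/\eps)))$. We also find the trade-off between groups and layers that connects these two cases. The upper bounds use layers that repair the errors made by earlier ones, and the lower bounds hold for arbitrary cones. Finally, we show that one additional neuron reduces the number of groups to at most two. At width $d+1$, giving each layer an affine part reduces the depth needed under shuffling to a polynomial.
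\end{abstract}

\section{Introduction}
A deep network is a composition of maps, and one expects its output to depend on the order in which they are applied. Experiments show that this dependence can be weak. Trained residual networks and language models tolerate some reordering \cite{veit,lad,sun}, and vision transformers can be trained to work when their layers run in random order \cite{shuffle}. This raises a question in approximation theory: how much of the depth of a network has to be sequential?

The construction of Vallin, Larsson and Larson \cite{vll} gives a precise setting for the question. They rewrite a narrow ReLU network so that every layer is a projection of one common space onto a cone, after which it makes sense to permute the layers. Their approximation of a hypersurface is built from groups of such layers, and they remark that each group may be applied in any order. We determine how few groups are possible, and what it costs to give up the groups altogether.

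\paragraph{Contributions.} Consider graphs in $\IR^{d+1}$, $d\ge2$, of functions with bounded second derivatives, and networks of $N$ projection layers of width $d+1$ arranged in $M$ groups.
\begin{itemize}
\item Suppose that tolerance $\eps$ must be met for every order within the groups. The least number of groups needed in the worst case is
\begin{align}
M\asymp\eps^{-2/3}.
\end{align}
The construction in \cite{vll} gives $M\lesssim\eps^{-2}$. Our upper bound has a constant independent of $d$, and our lower bound holds however large the groups are.
\item Suppose that each group is shuffled at random and that $N$ exceeds a fixed power of $1/\eps$. Then, up to constant factors, the condition
\begin{align}
M\log N\gtrsim\eps^{-2/3}\log(1/\eps)
\end{align}
is necessary and sufficient. In particular, the best worst-case tolerance for $N$ completely shuffled layers is of order $(\log\log N/\log N)^{3/2}$.
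\item Two small changes of architecture remove the exponential cost. At width $d+2$, two groups suffice. At width $d+1$, polynomially many randomly ordered layers suffice if the layers have affine parts.
\end{itemize}

\paragraph{Related Works.} The closest work is \cite{vll}, which rests on the description of ReLU layers in \cite{geom}. We use its architecture and its method of cutting caps from the outside in. Lemma~\ref{lem:cap} extends its $\delta$-condition and its path length estimate to strongly oblique directions. In \cite{vll} the errors of successive groups add up. We prevent this by alternating working steps with restoring steps, a principle that goes back to von Neumann \cite{vn}.

Hanin and Sellke \cite{hs} proved that width $d+1$ is minimal for uniform approximation of scalar functions of $d$ variables. Their lower bound, like ours, starts from the convex set on which a narrow network is affine. Further results on minimal width and on topological obstructions are found in \cite{johnson,beise,hwang,chu,ren}. All of them concern layers in a prescribed order. Our construction at width $d+3$ is Hanin's device of computing two convex functions as running maxima \cite{hanin}, and is included for comparison.

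Besides the experiments cited above, layer order has been studied in multitask learning \cite{meyerson}, in hybrid architectures \cite{cooper}, and as a reconstruction problem \cite{park}. Freiberger et al.\ \cite{shuffle} observed that the position of a shuffled layer can be read off from the hidden state, and Section~\ref{sec:clock} gives a provable mechanism of this kind. We know of no earlier lower bound on the number of groups, and of no earlier approximation rates for narrow networks in random order.

\paragraph{Outline.} Section~\ref{sec:problem} states the problem and the results, and Section~\ref{sec:structure} collects the geometry of a single layer. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:other} treats the two changes of architecture, and Section~\ref{sec:conclusions} concludes. Two auxiliary lemmas are proved in the appendix.

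\section{Approximation Problem}\label{sec:problem}
Throughout, $d\ge2$ and points of $\IR^{d+1}$ are written $z=(x,y)$ with $y\in\IR$. Positive constants with subscript $d$ depend only on $d$, while $C$ is an absolute constant.

\begin{definition}[Hypersurface]
Let $B$ be the open unit ball of $\IR^d$, and let $\cC$ be the set of $\phi\in C^2(B)$ whose Hessian has operator norm at most $1$. Put
\begin{align}
h(x,y)=y-\phi(x).
\end{align}
A function $F$ is \emph{$\eps$-correct} for $\phi$ if $\sgn F=-\sgn h$ at all points of $B\times\IR$ where $|h|>\eps$.
\end{definition}

This is the notion of implicit approximation used in \cite{vll}. It confines the zero contour of $F$ to the $\eps$-band around the graph.

\begin{definition}[Grouped Network]
A \emph{layer} of width $n$ is a map
\begin{align}\label{eq:layer}
\boxed{\pi(z)=A^{-1}\big(\relu(Az+b)-b\big)}
\end{align}
with $A\in\IR^{n\times n}$ invertible and $b\in\IR^n$. Its \emph{cone} is $\{z:Az+b\ge0\}$. A \emph{grouped network} consists of $N$ layers, not necessarily distinct, divided into $M$ nonempty groups, together with an affine function $L:\IR^n\to\IR$. An \emph{ordering} lists the layers of the first group in some order, then those of the second, and so on. It computes
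\begin{align}
F=L\circ\pi_N\circ\dots\circ\pi_1 .
\end{align}
In a \emph{random ordering} the groups are permuted uniformly and independently. Unless stated otherwise, $n=d+1$. For $n>d+1$, the network begins with a fixed affine map $E:\IR^{d+1}\to\IR^n$.
\end{definition}

The maps \eqref{eq:layer} are exactly the layers of the modified architecture in \cite[Section 3.1]{vll}. It is proved there that every such $F$ is computed by a standard fully-connected ReLU network of the same width and depth.

\begin{rem}[Scaling]\label{rem:scaling}
Conjugating a layer by an invertible affine map gives another layer. We may therefore translate $x$, rescale $x$ and $y$, and subtract an affine function from $\phi$. For a ball of radius $R$ and a Hessian bound $D$, the results hold with $\eps/(DR^2)$ in place of $\eps$.
\end{rem}

\subsection{Main Results}
\begin{thm}[Arbitrary Order]\label{thm:all}\leavevmode
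\begin{enumerate}
\item[(a)] For $\phi\in\cC$ and $0<\eps\le1$ there is a grouped network, all of whose orderings are $\eps$-correct, with
\begin{align}
\boxed{M\le C\eps^{-2/3},\qquad N\le C_d\,\eps^{-d-2/3}}
\end{align}
\item[(b)] For $0<\eps\le\eps_d$ there is $\phi\in\cC$ such that every grouped network whose orderings are all $\eps$-correct has
\begin{align}
\boxed{M\ge c_d\,\eps^{-2/3}}
\end{align}
\item[(c)] There is a single $\phi\in\cC$ for which such networks need $M\ge c_d\,\eps^{-2/3}(\log(1/\eps))^{-4/3}$ for all $0<\eps\le\eps_d$.
\end{enumerate}
\end{thm}

\begin{thm}[Random Order]\label{thm:random}
Let $0<\eps\le\eps_d$.
\begin{enumerate}
\item[(a)] Suppose that $N\ge\eps^{-C_d}$ and $M\log N\ge C_d\,\eps^{-2/3}\log(1/\eps)$. Then every $\phi\in\cC$ has a network with at most $M$ groups and at most $N$ layers whose random ordering is $\eps$-correct with probability at least $1-\eps$.
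\item[(b)] For the function in Theorem~\ref{thm:all}(b), every network whose random ordering is $\eps$-correct with probability at least $1/2$ satisfies
\begin{align}
\boxed{M\log N\ge c_d\,\eps^{-2/3}\log(1/\eps)}
\end{align}
\end{enumerate}
\end{thm}

Complete shuffling is the case $M=1$. The next two results show which features of the architecture are responsible for the lower bounds.

\begin{thm}[Additional Neurons]\label{thm:wide}
Let $\phi\in\cC$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] At width $d+2$ there is a network with two groups and $N\le C_d\eps^{-d}$ whose orderings are all $\eps$-correct. There is also a network with one group and $N\le\eps^{-C_d}$ that is $\eps$-correct with probability at least $1-\eps$.
\item[(b)] At width $d+3$ there is a network with one group and $N\le C_d\eps^{-d/2}$ whose orderings are all $\eps$-correct.
\end{enumerate}
\end{thm}

\begin{thm}[Affine Parts]\label{thm:clock}
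Let $\phi\in\cC$, $0<\eps\le1/2$ and $Y<\infty$. There are $N\le\eps^{-C_d}$ blocks
\begin{align}\label{eq:block}
z\mapsto W\relu(Az+b)+c,\qquad A,W\in\IR^{(d+1)\times(d+1)},
\end{align}
and an affine function $L$ with the following property. With probability at least $1-\eps$, the blocks in uniformly random order, followed by $L$, are $\eps$-correct on $B\times[-Y,Y]$.
\end{thm}

\subsection{Proof Outline}
\begin{itemize}
\item For the upper bound we enclose the data in a ball in $\IR^{d+1}$ and reduce its radius in steps of size $\delta$. A cap of depth $\delta$ has width of order $\delta^{1/2}$, so one step changes $h$ by $O(\delta^{3/2})$.
\item After each step, a second group cuts caps of width of order $\eps$ in almost tangential directions. It pushes the points that were moved away from the graph, by a fixed fraction of $\eps$. Only the error of a single step then matters, and we can take $\delta^{3/2}\asymp\eps$.
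\item For the lower bound we choose a saddle with ripples of wavelength $w$ and height $w^2$. A cut of depth $100w^2$, in any direction, merges two points that lie at heights of order $w^3$ on opposite sides of the graph. Any layer can come first in its group, so a group advances by $O(\eps^{2/3})$.
\item In a random ordering, shallow cuts precede deep cuts only if they greatly outnumber them. Counting gives both parts of Theorem~\ref{thm:random}.
\end{itemize}

\section{Geometrical Structure of the Layers}\label{sec:structure}
\paragraph{Fixed and Merged Points.} A layer \eqref{eq:layer} is the identity on its cone. If $z-z'$ is a multiple of the dual vector $A^{-1}e_i$, then $Az+b$ and $Az'+b$ differ only in coordinate $i$. For such a pair,
\begin{align}\label{eq:merge}
(Az+b)_i<0\ \text{ and }\ (Az'+b)_i<0\quad\Longrightarrow\quad\pi(z)=\pi(z').
\end{align}
Our constructions use the following result.

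\begin{lem}[Half-Space Projections, {\cite[Section 3.2]{vll}}]\label{lem:half}
Let $K\subset\IR^n$ be bounded, let $H$ be a closed half-space, and let $\xi$ be transversal to $\partial H$. Some layer fixes $K\cap H$ pointwise and projects $K\setminus H$ onto $\partial H$ along $\xi$.
\end{lem}

\paragraph{Oblique Cuts.} A thin cap can be projected very obliquely without undoing earlier cuts.

\begin{lem}[Cutting a Cap]\label{lem:cap}
Let $1/2\le\rho\le5$, $\beta>0$ and $V\ge0$. Put $\omega=4\sqrt\beta$ and assume that $\omega(1+V)\le1/8$. For a unit vector $a\in\IR^n$ and $v\perp a$ with $|v|\le V$, let
\begin{align}\label{eq:cut}
\pi(z)=z+t(v-a),\qquad t=(a\cdot z-\rho)_+ .
\end{align}
If $|z|\le\rho+\beta$ and $t>0$, then:
\begin{enumerate}
\item[(i)] the segment from $z$ to $\pi(z)$ lies within distance $\omega$ of $\rho a$;
\item[(ii)] $t/2\le|z|-|\pi(z)|\le2t$ and $|\pi(z)|\ge\rho$;
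\item[(iii)] if $|a'|=1$, $\rho'\ge\rho$ and $a'\cdot z\le\rho'$, then $a'\cdot\pi(z)\le\rho'$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $K(a)=\{\zeta:|\zeta|\le\rho+\beta,\ a\cdot\zeta\ge\rho\}$. For $\zeta\in K(a)$ we have
$|\zeta-\rho a|^2\le(\rho+\beta)^2-\rho^2\le\omega^2$.
The derivative of the norm at $\zeta$ in the direction $v-a$ is
\begin{align}
\frac{(\zeta-\rho a)\cdot v}{|\zeta|}-\frac{a\cdot\zeta}{|\zeta|}.
\end{align}
The first fraction has absolute value at most $2\omega V\le1/4$, and the second lies in $[3/4,1]$. The derivative therefore lies in $[-2,-1/2]$. Since $a\cdot\zeta\ge\rho$ along the segment, the segment cannot leave $K(a)$. This proves (i) and (ii).

If (iii) fails, then $\pi(z)\in K(a)\cap K(a')$, so $|a-a'|\le2\omega/\rho\le4\omega$. Hence
\begin{align}
a'\cdot(v-a)=-1+(a'-a)\cdot(v-a)\le-1+4\omega(1+V)<0 .
\end{align}
Then $a'\cdot\pi(z)<a'\cdot z\le\rho'$, a contradiction.
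\end{proof}

\paragraph{A Group of Cuts.} We call $\rho$ the \emph{offset} of the cut \eqref{eq:cut}. For $0<\eta\le1$, the unit sphere of $\IR^n$ has an $\eta$-net with $O(\eta^{1-n})$ points. Apply one cut for each $a$ in this net, with a common offset and in any order, to a point with $|z|\le\rho+\beta$. By (ii) the lemma applies at every step, and by (iii) the final point $z'$ lies in all the half-spaces. Choosing $a$ within $\eta$ of the direction of $z'$ gives $|z'|(1-\eta^2/2)\le\rho$, and so
\begin{align}\label{eq:radius}
\boxed{|z'|\le\rho+5\eta^2}
\end{align}

\section{Projecting with Error Correction}\label{sec:upper}
\subsection{Construction}\label{sec:construction}
\paragraph{Normalization.} We will move the data into a region where the graph is flat. The next lemma, proved in the appendix, creates such a region.

\begin{lem}[Extension]\label{lem:ext}
Every $\phi\in\cC$ with $\phi(0)=0$ and $\nabla\phi(0)=0$ has a $C^1$-extension to $\IR^d$ that vanishes for $|x|\ge2$ and for which $|\phi|$, $|\nabla\phi|$ and $\operatorname{Lip}(\nabla\phi)$ are bounded by an absolute constant.
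\end{lem}

Using Remark~\ref{rem:scaling}, we translate $x$ and multiply $y$ and $\eps$ by a small absolute constant. We may then assume that $B$ is centered at $3e_1$, that $\eps\le1/100$, and that
\begin{align}\label{eq:normal}
\phi(x)=0\ \text{ for }|x|\le1,\qquad |\phi|,\ |\nabla\phi|,\ \operatorname{Lip}(\nabla\phi)\le\kappa:=1/100 .
\end{align}
In particular $|\nabla h|\le2$. Set
\begin{align}
\boxed{\delta=(2^{-16}\eps)^{2/3},\qquad\gamma=2^{-12}\eps^2,\qquad\Lambda=\frac1{2\eps}}
\end{align}
Let $r_j=5-j\delta$ for $0\le j\le J=\lceil4/\delta\rceil$. Fix an $\eta$-net $\mathcal N$ of the unit sphere of $\IR^{d+1}$, with $5\eta^2=\gamma$ and $|\mathcal N|\le C_d\eps^{-d}$.

\paragraph{Active Caps.} For $\rho\ge1/2$ and $a=(a_x,a_y)\in\mathcal N$, call $(\rho,a)$ \emph{active} if $|h(\rho a)|\le1/10$. In that case $|a_y|\le1/4$. The vector $u_a=e_{d+1}-a_ya$ is orthogonal to $a$ and has length at most $1$. For an active pair we have, everywhere in $\IR^{d+1}$,
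\begin{align}\label{eq:u}
|a\cdot\nabla h|\le\tfrac12,\qquad u_a\cdot\nabla h=1-a_y\,(a\cdot\nabla h)\ge\tfrac12 .
\end{align}

\paragraph{The Groups.} The first group consists of the two layers with cones
\[
\{x_i\ge-5\text{ for all }i,\ y\ge-1\}\quad\text{and}\quad\{x_i\ge-5\text{ for all }i,\ y\le1\}.
\]
For $|x|\le5$ they clamp $y$ to $[-1,1]$, in either order. For each $j=1,\dots,J$ there follow two groups, each with one cut \eqref{eq:cut} for every $a\in\mathcal N$. We take $v=0$ when $(\rho,a)$ is inactive. The offsets, and the directions for active pairs, are
\begin{align}
\text{advancing group:}&\qquad\rho=r_j+\gamma,\qquad v=\frac{a\cdot\nabla h(\rho a)}{u_a\cdot\nabla h(\rho a)}\,u_a,\\
\text{restoring group:}&\qquad\rho=r_j-\gamma,\qquad v=\Lambda\,\sgn(h(\rho a))\,u_a .
\end{align}
All offsets lie in $[1/2,5]$, and they decrease from group to group because $\delta>2\gamma$. We realize the cuts as layers on the closed ball of radius $5$, using Lemma~\ref{lem:half}. Finally, we put $L(x,y)=-y$.

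\subsection{Mapping a Point}
Fix an input with $|h|>\eps$, and let $\sigma$ be the sign of $h$ at that input. Along its trajectory we follow the truncated margin
\begin{align}
m(z)=\min\{\sigma h(z),\eps\}.
\end{align}

\begin{prop}[Restored Margin]\label{prop:margin}
In every ordering, the point $z$ obtained after the $j$-th restoring group satisfies
\begin{align}\label{eq:invariant}
\boxed{|z|\le r_j,\qquad m(z)=\eps}
\end{align}
Moreover, $|y|\le1$ at all times after the first group.
\end{prop}
\begin{proof}
After the first group we have $|z|\le\sqrt{17}<r_0$ and $m(z)=\eps$. Assume that \eqref{eq:invariant} holds for $j-1$.

Lemma~\ref{lem:cap} applies to the advancing group with $\beta=\delta$, $V=1$ and $\omega=4\sqrt\delta\le1/40$. By \eqref{eq:radius}, this group ends with $|z|\le r_j+2\gamma$. The lemma then applies to the restoring group with $\beta=3\gamma$, $V=\Lambda$ and $\omega=4\sqrt{3\gamma}\le\eps/8$. That group ends with $|z|\le r_j$. It remains to follow $m$ and $y$.

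\emph{Inactive cuts.} A move takes place within $1/40$ of $\rho a$. If the pair is inactive, then $|h|\ge1/20>\eps$ along the move. A point with positive margin therefore has $m=\eps$ both before and after it. Also $|\rho a_y|\ge1/10-\kappa>1/40$, so $y$ has the sign of $a_y$ along the move and $|y|$ decreases. An active move has $|y|\le1/10+\kappa+1/40$. Thus $|y|\le1$ is preserved.

\emph{Advancing cuts.} For an active pair, $v-a$ is orthogonal to $\nabla h(\rho a)$ and has length at most $2$. By (i), a move with parameter $t$ changes $h$ by at most $8\kappa\sqrt\delta\,t$. By (ii), the parameters in this group sum to at most $2\delta$. The group therefore lowers $m$ by at most
\begin{align}\label{eq:loss}
16\kappa\,\delta^{3/2}\le2^{-16}\eps .
\end{align}

\emph{Restoring cuts.} Suppose that an active restoring cut moves a point with $m(z)\ge\eps/2$. By (i) we have $|h(z)-h(\rho a)|\le\eps/4$, so $h(\rho a)$ has sign $\sigma$. Then \eqref{eq:u} gives
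\begin{align}
\sigma(v-a)\cdot\nabla h\ge\Lambda/2-1/2\ge\Lambda/4 .
\end{align}
Hence every restoring cut, active or not, replaces $m$ by at least $\min\{\eps,m+\Lambda t/4\}$.

If the advancing group did not move the point, its margin is $\eps$ and stays so. Otherwise the point enters the restoring group with $|z|\ge r_j+\gamma$ and leaves it with $|z|\le r_j$. By (ii), the restoring parameters then sum to at least $\gamma/2$. Since
\begin{align}
\frac\Lambda4\cdot\frac\gamma2=2^{-16}\eps,
\end{align}
the loss \eqref{eq:loss} is recovered in full.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
The final point lies in the closed unit ball, where $h=y$. Thus $\sigma y\ge\eps$, and $L$ has sign $-\sigma$. There are $2J+1\le C\eps^{-2/3}$ groups, each with at most $C_d\eps^{-d}$ layers.
\end{proof}

\subsection{Random Order}
\begin{lem}[Repetitions]\label{lem:repeat}
Consider a finite sequence of the layers above, with repetitions, in which the first occurrences form an ordering. On inputs with $|h|>\eps$, the sequence computes the same function as that ordering.
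\end{lem}
\begin{proof}
We show by induction along the sequence that every repeated layer fixes the current point. After the first occurrence of a cut, the point lies in its half-space. All cuts that occur for the first time later have equal or smaller offsets, so the point stays in that half-space by Lemma~\ref{lem:cap}(iii). The two clamps commute and are idempotent, and Proposition~\ref{prop:margin} shows that they have no effect after the first group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Let the network just constructed have $M_0$ groups and $N_0$ layers. Put $k=\lceil M_0/M\rceil$ and $Q=\lceil N_0^2/\eps\rceil$. Merge consecutive groups, at most $k$ at a time, into at most $M$ new groups. In each new group, take $Q^{k-i}$ copies of every layer of its $i$-th old group.

Consider two layers from different old groups within one new group. The probability that the first copy of the later layer precedes all copies of the earlier one is at most $1/Q$. With probability at least $1-N_0^2/Q\ge1-\eps$ this happens for no pair, and then Lemma~\ref{lem:repeat} applies. The number of layers is at most $N_0Q^{k-1}\le Q^k$, and
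\begin{align}
k\log Q\le C_d'\Big(1+\frac{\eps^{-2/3}}{M}\Big)\log(1/\eps)\le\log N
\end{align}
if the constant $C_d$ in the theorem is large enough.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{A Single Projection}
In this section $B$ is centered at the origin. We call $\phi\in C^2(B)$ a \emph{saddle} if
\begin{align}
\partial_1^2\phi\ge1,\qquad\partial_2^2\phi\le-1,\qquad|\nabla\phi|\le3,\qquad\|\nabla^2\phi\|\le3 .
\end{align}
Then $\phi/3\in\cC$, so by Remark~\ref{rem:scaling} it suffices to prove the lower bounds for saddles.

\begin{definition}[Level and Twist]
The \emph{level} $s(\pi)$ of a layer is the largest $s\in[0,1/2]$ such that its cone contains $(x,\phi(x))$ whenever $|x|^2<s$. The \emph{twist} of $\phi$ at scale $w$ is
\begin{align}
\tau_\phi(w)=\inf_{I,e,l}\ \max_{x\in I}|e\cdot\nabla\phi(x)-l(x)| ,
\end{align}
where $I\subset B$ is a closed segment of length $w$, $e\in\IR^d$ is a unit vector, and $l$ is affine.
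\end{definition}

We use saddles because a convex set that contains a piece of such a graph also contains points on both sides of it.

\begin{lem}[Fixed Neighborhood]\label{lem:fixed}
If $\phi$ is a saddle, then a layer $\pi$ fixes every $z=(x,y)\in B\times\IR$ with $|x|^2+2|h(z)|<s(\pi)$.
\end{lem}
\begin{proof}
Put $s=|x|^2+2|h(z)|$. The line through $x$ in direction $e_1$ meets the sphere of radius $\sqrt s$ at two points, possibly equal, with $x$ between them. The graph points over them lie in the cone. Since $\phi-|\cdot|^2/2$ is convex on this line, the chord joining them passes over $x$ at height at least
\[
\phi(x)+(s-|x|^2)/2=\phi(x)+|h(z)|.
\]
In the same way, direction $e_2$ gives a chord at height at most $\phi(x)-|h(z)|$. The cone is convex, so it contains $z$.
\end{proof}

\begin{lem}[Contents of a Cap]\label{lem:contents}
Let $\phi$ be a saddle and let $\delta=100w^2>0$. Suppose that $|x_0|^2+\delta\le1/2$, put $p_0=(x_0,\phi(x_0))$, and let $a\in\IR^{d+1}$ be a unit vector. There is a segment $I\subset B$ of length $w$ such that every $z=(x,y)$ within distance $w^2$ of the graph over $I$ satisfies
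\begin{align}
a\cdot z>a\cdot p_0,\qquad|x|^2+2|h(z)|<|x_0|^2+\delta .
\end{align}
\end{lem}
\begin{proof}
Let $f(x)=a\cdot(x,\phi(x))$. We first find $x'$ with
\begin{align}\label{eq:gain}
|x'|^2\le|x_0|^2+\delta/2,\qquad f(x')\ge f(x_0)+\delta/32 .
\end{align}
If $|a_y|\ge1/8$, then $f-|a_y||\cdot|^2/2$ is convex in one of the directions $e_1,e_2$. The line through $x_0$ in that direction meets the sphere $|x|^2=|x_0|^2+\delta/2$ on both sides of $x_0$. At one of the two intersections, $f\ge f(x_0)+|a_y|\delta/4$. If instead $|a_y|<1/8$, then the derivative of $f$ in the direction $a_x/|a_x|$ is at least $|a_x|-3/8>1/2$. A step of length $\delta/5$ in that direction gives \eqref{eq:gain}.

Since $d\ge2$, there is a unit vector $\theta\perp x'$ with $\theta\cdot\nabla f(x')\ge0$. On $I=x'+[0,w]\theta$ we have $|x|^2\le|x'|^2+w^2$ and $f\ge f(x')-3w^2/2$. For $z$ as in the statement, it follows that
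\begin{align}
a\cdot z\ge a\cdot p_0+\frac{\delta}{32}-\frac52w^2,\qquad|x|^2\le|x'|^2+4w^2,\qquad|h(z)|\le4w^2 .
\end{align}
Both claims follow from $\delta=100w^2$.
\end{proof}

\begin{prop}[No Deep Cuts]\label{prop:deep}
Let $\phi$ be a saddle, let $\delta=100w^2\le1/10$, and suppose that
\begin{align}\label{eq:twist}
\eps<\tfrac18w^2\tau_\phi(w)-\tfrac32w^4 .
\end{align}
Let $F=L\circ\pi_N\circ\dots\circ\pi_1$ be $\eps$-correct. Put $\mu_0=1/2$ and $\mu_k=\min\{\mu_{k-1},s(\pi_k)\}$. Then
\begin{align}
\boxed{\mu_{k-1}-\mu_k\le\delta\ \text{ for all }k,\qquad\mu_N\le\delta}
\end{align}
\end{prop}
\begin{proof}
Let $I\subset B$ be a segment of length $w$, and let $\xi=(\xi_x,\xi_y)$ be a unit vector. Some graph point $p$ over $I$ satisfies
\begin{align}
|\xi\cdot\nabla h(p)|\ge\tau_\phi(w)/8 .
\end{align}
For $|\xi_x|\ge1/8$ this follows from the definition of the twist. For $|\xi_x|<1/8$ the left side exceeds $1/2$, while $\tau_\phi(w)\le3$. Put $z_\pm=p\pm w^2\xi$. When $I$ comes from Lemma~\ref{lem:contents}, these points lie in $B\times\IR$, and Taylor's theorem gives
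\[
|h(z_\pm)\mp w^2\xi\cdot\nabla h(p)|\le\tfrac32w^4 .
\]
By \eqref{eq:twist}, they lie outside the $\eps$-band and on opposite sides of it. Hence $F(z_+)\ne F(z_-)$.

Suppose that $\mu_{k-1}-\mu_k>\delta$. Then a graph point $p_0$ with $|x_0|^2+\delta<\mu_{k-1}$ violates an inequality $(Az+b)_i\ge0$ of the cone of $\pi_k$. Apply Lemma~\ref{lem:contents} with $a$ the outer unit normal of that half-space, and take $\xi$ parallel to $A^{-1}e_i$. By Lemma~\ref{lem:fixed}, the layers $\pi_1,\dots,\pi_{k-1}$ fix both points $z_\pm$. Both points violate the $i$-th inequality, so $\pi_k$ merges them by \eqref{eq:merge}. This is a contradiction.

Suppose finally that $\mu_N>\delta$. Apply Lemma~\ref{lem:contents} with $x_0=0$ and any $a$, and take $\xi$ in the kernel of the linear part of $L$. All layers fix $z_\pm$, and again $F(z_+)=F(z_-)$.
\end{proof}

The saddles we need are constructed in the appendix.

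\begin{lem}[Twisted Saddles]\label{lem:saddles}
There are $c_0>0$ and $0<\lambda<1$, depending only on $d$, such that:
\begin{enumerate}
\item[(i)] for each $0<w\le1$ there is a saddle with $\tau_\phi(w)\ge c_0w$;
\item[(ii)] there is a saddle with $\tau_\phi(\lambda^j)\ge c_0\lambda^j/(2j^2)$ for all $j\ge1$.
\end{enumerate}
\end{lem}

\subsection{Number of Groups and Layers}
The independence used in the next proof is that of record times, due to R\'enyi \cite{renyi}.

\begin{prop}[Probability of Success]\label{prop:prob}
Let $\phi,\delta,\eps$ be as in Proposition~\ref{prop:deep}. Consider a grouped network whose random ordering is $\eps$-correct with probability $P>0$. There is an integer $\ell\ge0$ such that
\begin{align}\label{eq:prob}
\ell+M\ge\frac{2}{5\delta},\qquad\text{and}\qquad P\le\exp\big(-\ell N^{-M/\ell}\big)\ \text{ if }\ell\ge1 .
\end{align}
\end{prop}
\begin{proof}
Let $\nu_j$ be the least level in the first $j$ groups, with $\nu_0=1/2$. For $i\ge0$, let $S_{j,i}$ consist of the layers of group $j$ whose level is less than $\nu_{j-1}-i\delta$, counted with multiplicity. Let $\ell_j$ be the largest $i$ for which $S_{j,i}$ is nonempty, or $0$ if there is none. Put $\ell=\sum_j\ell_j$.

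We have $\nu_{j-1}-\nu_j\le(\ell_j+1)\delta$. Since some ordering is correct, $\nu_M\le\delta$. Summing over $j$ gives $(\ell+M)\delta\ge1/2-\delta\ge2/5$.

For $0\le i<\ell_j$, let $E_{j,i}$ be the event that the first layer of $S_{j,i}$ to be applied is not in $S_{j,i+1}$. If this event fails, that layer lowers the running minimum $\mu$ by more than $\delta$. A correct ordering therefore satisfies all $\ell$ events.

The event $E_{j,i}$ has probability $1-q_{j,i}$, where $q_{j,i}=|S_{j,i+1}|/|S_{j,i}|$. It depends only on the set of positions that $S_{j,i+1}$ occupies within $S_{j,i}$. This set is independent of the internal order of $S_{j,i+1}$, which determines all $E_{j,i'}$ with $i'>i$. Different groups are shuffled independently. Hence
\begin{align}
P\le\prod_{j,i}(1-q_{j,i})\le\exp\Big(-\sum_{j,i}q_{j,i}\Big).
\end{align}
For each $j$, the product of the $q_{j,i}$ telescopes and is at least $1/N$. The inequality between arithmetic and geometric means now gives $\sum_{j,i} q_{j,i}\ge\ell N^{-M/\ell}$.
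\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:all}(b), \ref{thm:all}(c) and \ref{thm:random}(b)]
Take $w=(16\eps/c_0)^{1/3}$ and the saddle in Lemma~\ref{lem:saddles}(i). For small $\eps$, condition \eqref{eq:twist} holds and $\delta\asymp\eps^{2/3}$.

If all orderings are correct, then $P=1$. By \eqref{eq:prob} we get $\ell=0$ and $M\ge2/(5\delta)$, which proves Theorem~\ref{thm:all}(b).

If $P\ge1/2$ and $\ell\ge1$, then $\ell N^{-M/\ell}\le1$, that is, $M\log N\ge\ell\log\ell$. We always have $M\log N\ge M\log M$. One of $\ell$ and $M$ is at least $1/(5\delta)$, and Theorem~\ref{thm:random}(b) follows.

For Theorem~\ref{thm:all}(c), use the saddle in Lemma~\ref{lem:saddles}(ii). Put $w=\lambda^j$, where $j$ is the largest integer with $c_0\lambda^{3j}/(32j^2)\ge\eps$. For small $\eps$ we have $\frac32w^4<c_0w^3/(32j^2)$, so \eqref{eq:twist} holds. The choice of $j$ gives $w^3\le C_d\,\eps\log^2(1/\eps)$, and again $M\ge2/(5\delta)$.
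\end{proof}

\section{Changing the Architecture}\label{sec:other}
\subsection{Additional Neurons}
\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $B$ be centered at the origin, and assume that $\phi(0)=0$ and $\nabla\phi(0)=0$. Then $|\phi|<1/2$ and $|\nabla\phi|\le1$. Let $\mathcal P\subset B$ be an $\eta$-net of $B$ with at most $C_d\eta^{-d}$ points.

(a) Take $\eta=\eps/2$, $E(x,y)=(x,y,-1)$ and $L(x,y,v)=-y$. For $p\in\mathcal P$, define the affine function $l_p(x)=|x|^2-|x-p|^2$. The first group has, for each $p$ and each sign, the layer with cone
\[
\{x_i\ge-1\text{ for all }i,\quad\pm y\ge-1,\quad v\ge l_p(x)\}.
\]
In any order, these layers fix $x$, clamp $y$ to $[-1,1]$, and set $v$ equal to $V(x)=\max_pl_p(x)\ge|x|^2-\eta^2$. The second group consists of the half-space projections
\begin{align}
(x,y,v)\mapsto\big(x,\ y-t\,\phi(p)/\eta^2,\ v+t\big),\qquad t=(l_p(x)+\eta^2-v)_+,
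\end{align}
realized on $B\times[-2,2]^2$ by Lemma~\ref{lem:half}. In any order they raise $v$ to $V(x)+\eta^2$, so the numbers $t/\eta^2$ sum to $1$. Also, $t>0$ forces $|x-p|^2<2\eta^2$. Thus $y$ decreases by a convex combination of values $\phi(p)$, each within $\eps$ of $\phi(x)$. This gives the correct sign for inputs with $|y|\le1/2$. If $|y|>1/2$, the sign of $y$ never changes and equals that of $h$.

To obtain one group, take $\lceil2|\mathcal P|^2/\eps\rceil$ copies of each layer of the first group. As in the proof of Theorem~\ref{thm:random}(a), with probability at least $1-\eps$ each of these layers occurs before any layer of the second group. Later copies do not change $v$. The second group moves $y$ by less than $1/2$ in total. Later clamps therefore do not affect inputs with $|y|\le1/2$, and the other inputs still keep the sign of $y$.

(b) Take $\eta^2=\eps/2$ and $E(x,y)=(x,y,-1,-1)$. The functions $g_1=\phi+|x|^2/2$ and $g_2=|x|^2/2$ are convex and nonnegative. Let $l_{k,p}$ be the tangent affine function of $g_k$ at $p$, and use the cones
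\[
\{x_i\ge-1\text{ for all }i,\quad\pm y\ge-1,\quad v_1\ge l_{1,p}(x),\quad v_2\ge l_{2,p}(x)\}.
\]
In any order, these layers clamp $y$ and produce $v_k=\max_pl_{k,p}(x)\in[g_k(x)-\eta^2,g_k(x)]$. Hence $|v_1-v_2-\phi(x)|\le\eps/2$, and $L=v_1-v_2-y$ is $\eps$-correct.
\end{proof}

\subsection{An Affine Clock}\label{sec:clock}
If every block applies the same affine map, then the location of the data records how many blocks have been applied. We move the data along a parabola, so that each half-space meets it only during a short period.

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
We use the normalization \eqref{eq:normal}, with $B$ centered at $3e_1$ and $\eps\le1/100$. The inputs form a bounded set.

\emph{A one-sided network.} We start from the construction of \cite{vll}, stopped at radius $1$. Put $\delta=\eps^2/32$ and take an $\eta$-net of the unit sphere of $\IR^d$ with $5\eta^2=\delta$. For $\rho=5-\delta,5-2\delta,\dots$, ending with the first $\rho\le1-\delta$, and for each $a$ in the net, apply
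\begin{align}\label{eq:vertical}
(x,y)\mapsto(x,y)-t\,\big(a,\ a\cdot\nabla\phi(\rho a)\big),\qquad t=(a\cdot x-\rho)_+ .
\end{align}
Lemma~\ref{lem:cap} and \eqref{eq:radius} apply to the $x$-coordinate with $\beta=2\delta$, $V=0$ and $\omega=\eps$. The parameters $t$ sum to at most $8$, and the final point has $|x|\le1$. Each move changes $h$ by at most $\kappa\eps t$. The final $y$ is therefore within $\eps/2$ of the initial $h$.

A move changes $x/|x|$ by at most $4\eps t$, and $a$ is within $4\eps$ of $x/|x|$ during the move. Initially $x_1/|x|>0.9$. Hence only maps with $a_1\ge1/2$ ever move the data. Discard the others, and call the remaining maps $\pi_1,\dots,\pi_{N_0}$, where $N_0\le\eps^{-C_d}$.

Suppose that each offset is increased by at most $\theta=\eps/(4N_0^2)$, while the directions are kept. The maps of the $x$-coordinate are $1$-Lipschitz, so after $k$ maps both $x$ and $t$ have changed by at most $k\theta$. The final $y$ changes by at most $N_0^2\theta=\eps/4$.

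\emph{The clock.} For $T>0$, the affine maps
\begin{align}
\boxed{G_s(x,y)=\big(x-(s^2/2+sy/T)\,e_1,\ \ y+Ts\big)}
\end{align}
satisfy $G_sG_{s'}=G_{s+s'}$. If $\pi_k$ has offset $\rho$ and direction $(a,c)$, then
\begin{align}
G_{-s}\pi_kG_s(x,y)=(x,y)-\big(a\cdot x-\rho-a_1(s^2/2+sy/T)\big)_+\,\big(a+(sc/T)e_1,\ c\big).
\end{align}
As $T\to\infty$, this converges locally uniformly to the map $\pi_k^{(s)}$ obtained from $\pi_k$ by increasing the offset by $a_1s^2/2$. These limit maps preserve the set $|x|\le5$, and for $|s|\ge5$ they are the identity on it.

\emph{The blocks.} Put $Q=\lceil20N_0^2/(\theta\eps)\rceil$, $N=QN_0$ and $\Delta=10(N_0+1)/N$, so that $\Delta\le\theta$. For each $k$, take $Q$ copies of the block
\[
G_{\Delta+10k}\,\pi_k\,G_{-10k}.
\]
If position $i$ holds a block of type $k_i$, then the composition of all blocks is
\begin{align}
G_{N\Delta}\circ(G_{-s_N}\pi_{k_N}G_{s_N})\circ\dots\circ(G_{-s_1}\pi_{k_1}G_{s_1}),\qquad s_i=(i-1)\Delta-10k_i .
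\end{align}
Let $L$ be minus the last coordinate of $G_{-N\Delta}$.

In the limit $T\to\infty$, a block of type $k$ acts only if its time $(i-1)\Delta$ lies in $(10k-5,10k+5)$. These intervals are disjoint and come in the order of $k$. Projections along one direction onto nested half-spaces compose to the projection onto the smallest of them. So if each type $k$ occurs at some time within $\theta$ of $10k$, we obtain $\pi_{N_0}\circ\dots\circ\pi_1$ with the offsets increased by at most $\theta$. The output is then within $3\eps/4$ of $-h$.

For a given $k$, such times make up a fraction at least $\theta/(20N_0)$ of all positions. The probability that some type misses them is at most
\[
N_0\exp\big(-Q\theta/(20N_0)\big)\le N_0e^{-N_0/\eps}\le\eps .
\]
There are finitely many orders, so a finite $T$ brings all outputs within $\eps/4$ of their limits. With this $T$ fixed, all arguments passed to the maps $\pi_k$ lie in a bounded set. Lemma~\ref{lem:half} replaces each $\pi_k$ by a layer on that set, which gives blocks of the form \eqref{eq:block}.
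\end{proof}

\section{Conclusions}\label{sec:conclusions}
For projection layers of width $d+1$, the sequential part of the depth is of order $\eps^{-2/3}$ in every dimension $d\ge2$. The exponent comes from the error of a single cut, since restoring layers prevent errors from accumulating. The required order can be imposed by grouping, or by making shallow cuts much more numerous than deep ones. Theorem~\ref{thm:random} gives the rate of exchange between the two.

The lower bounds are specific to projection layers without a spare dimension, as Theorems~\ref{thm:wide} and \ref{thm:clock} show. They do not apply to general residual layers, or to classification of data confined to the hyperplane $y=0$. We have not optimized $N$ in Theorem~\ref{thm:all}(a) or bounded the weights in Theorem~\ref{thm:clock}.

Three questions remain open. Does one group suffice at width $d+2$ when every order must be correct? Can the blocks \eqref{eq:block} be made correct in every order? Does additional smoothness of $\phi$ lower the exponent $2/3$?

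\appendix
\section{Proofs}
\subsection{Proofs of Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:ext}]
We use a radial form of Hestenes' reflection \cite{hestenes}. Both $\phi$ and $\nabla\phi$ extend to the closed unit ball, where they are bounded by $1$ and are $1$-Lipschitz. For $1\le|x|\le2$, define
\begin{align}
\phi(x)=3\phi\big(2x/|x|-x\big)-2\phi\big(3x/|x|-2x\big).
\end{align}
Both arguments lie in the closed unit ball. On the unit sphere, the values and tangential derivatives match because $3-2=1$, and the radial derivatives match because $-3+4=1$. For $|x|\ge1$, the first two derivatives of $x/|x|$ have operator norms bounded independently of $d$. The extension therefore satisfies the required bounds on the ball of radius $2$. Multiply it by a fixed smooth radial cutoff that equals $1$ for $|x|\le1$ and vanishes for $|x|\ge3/2$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}
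\begin{proof}[Proof of Lemma~\ref{lem:saddles}]
Choose $k_1,\dots,k_{4d}\in\IR^d$ so that any $d$ vectors of the form $k_i$ or $k_i\pm k_j$, with no index used twice, are linearly independent. This only excludes the zero sets of finitely many nonzero polynomials. Let
\begin{align}
\psi(X)=c\sum_{j=1}^{4d}\sin(k_j\cdot X),
\end{align}
where $c>0$ is so small that the derivatives of orders one to three have norm at most $1/2$.

Fix unit vectors $e,\theta\in\IR^d$. Call an index $j$ exceptional if $k_j\cdot\theta=0$, or if $|k_j\cdot\theta|=|k_i\cdot\theta|$ for some $i\ne j$. Suppose that there are $m$ exceptional indices. Taking the indices with $k_j\cdot\theta=0$ singly, and pairing the others within each class of equal $|k_j\cdot\theta|$, we obtain at least $m/3$ vectors of the above form. They use disjoint indices and are all orthogonal to $\theta$. Hence $m\le3(d-1)$. At most $d-1$ indices satisfy $e\cdot k_j=0$, so some nonexceptional index has $e\cdot k_j\ne0$.

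For any phases $\alpha_j$, the function
\begin{align}
t\mapsto c\sum_j(e\cdot k_j)\cos(\alpha_j+t\,k_j\cdot\theta)
\end{align}
thus contains a nonzero frequency with a nonzero coefficient. It is therefore not affine on $[0,1]$. Its uniform distance to the affine functions depends continuously on $(e,\theta,\alpha)$, which ranges over a compact set. So this distance is at least some $c_0>0$. In other words, for all $X$, $e$ and $\theta$,
\begin{align}\label{eq:psi}
\inf_{l\text{ affine}}\ \max_{0\le t\le1}|e\cdot\nabla\psi(X+t\theta)-l(t)|\ge c_0 .
\end{align}

(i) The function
\begin{align}
\phi(x)=x_1^2-x_2^2+w^2\psi(x/w)
\end{align}
is a saddle. The gradient of its quadratic part is affine, so \eqref{eq:psi} gives $\tau_\phi(w)\ge c_0w$.

(ii) Let $w_i=\lambda^i$ and
\begin{align}
\phi(x)=x_1^2-x_2^2+\sum_{i\ge1}i^{-2}w_i^2\,\psi(x/w_i).
\end{align}
The series converges in $C^2$, and its gradient and Hessian have norm at most $\pi^2/12<1$. Hence $\phi$ is a saddle.

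Consider $e\cdot\nabla\phi$ on a segment of length $w_j$. By \eqref{eq:psi}, the term $i=j$ is at distance at least $c_0j^{-2}w_j$ from the affine functions. Every other term is within $i^{-2}w_j\lambda^{|i-j|}$ of an affine function. For $i<j$ this follows from Taylor's theorem, and for $i>j$ from the bound on $\nabla\psi$. Since $i^{-2}\le j^{-2}(1+|i-j|)^2$, these errors sum to at most
\[
2j^{-2}w_j\sum_{k\ge1}(1+k)^2\lambda^k .
\]
For small $\lambda$, this is at most $c_0j^{-2}w_j/2$, which proves (ii).
\end{proof}

\end{document}
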